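\documentclass[12pt]{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sd}{\mathbb{S}}
\newcommand{\Zp}{\mathbb{Z}^d_{\mathrm{pr}}}
\newcommand{\ma}{\mathbf{a}}
\newcommand{\me}{\mathbf{e}}
\newcommand{\mm}{\mathbf{u}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A Choquet-Deny Lemma on Lattice Points]{A Choquet-Deny Lemma for Random Matrices Acting on Lattice Points}
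\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\mA_n)$ be iid matrices in $SL(d,\Z)$ with a finitely supported law, and run the chain $M_n=\mA_nM_{n-1}$ on integer vectors. We assume that the semigroup generated by the support is either the whole group, or consists of nonnegative matrices and contains the elementary ones; in the second case the chain is confined to the nonnegative cone. If $d\ge3$ and the stationary law of the direction of $M_n$ is absolutely continuous, then every bounded harmonic function depends only on the greatest common divisor of the coordinates. No regularity is required of the function. Moreover, for $d\ge 3$, absolute continuity is equivalent to Kesten's renewal theorem holding at individual lattice points, on logarithmic average. It is verified for the uniform law on the matrices with entries in $\{0,\dots,R\}$, $R$ large, and for $d=3$ whenever the entropy exceeds three times the Lyapunov exponent. For $d=2$ the conclusion about harmonic functions always fails.
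\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge2$, let $\mu$ be a finitely supported probability measure on $SL(d,\Z)$, and let $(\mA_n)_{n\in\N}$ be iid with law $\mu$. Put $\mPi_n=\mA_n\cdots\mA_1$ and $M_n=\mPi_nM_0$. This Markov chain preserves $\Z^d$ and the greatest common divisor of the coordinates. In particular it preserves the set $\Zp$ of primitive vectors. A function $L$ on an invariant set is \emph{harmonic} if $L(x)=\E L(\mA_1x)$.

Kesten's Choquet-Deny lemma \cite{Kesten}, in the form given by Mentemeier \cite{Mentemeier} for nonnegative matrices, concerns bounded continuous harmonic functions on the cone. Under an aperiodicity condition, such a function is constant if it is continuous in the direction, uniformly in the radius. The classical theorem of Choquet and Deny \cite{CD} also has a version without any regularity: on a countable abelian group, all bounded harmonic functions of a generating random walk are constant. This note asks whether Kesten's lemma has such a version. \emph{Are all bounded harmonic functions on the primitive vectors constant?} For a lazy walk, this means that chains started from two different vectors can be coupled so as to meet exactly, although both grow exponentially.

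The simplest example suggests a negative answer. If $d=2$ and each step adds one coordinate to the other, Euclid's algorithm recovers the whole past from $M_n$. We show that the answer is indeed negative for $d=2$. For $d\ge3$ it is positive, provided that $\mu$ satisfies a generation condition and the stationary law of $M_n/|M_n|$ is absolutely continuous.

The earlier Choquet-Deny results for linear random walks that we know \cite{Kesten,Mentemeier}, \cite[Section 5.4]{GLP}, and the renewal theorems that go with them, observe $M_n$ at a resolution proportional to $|M_n|$. They do not separate neighbouring lattice points. For measures of infinite support more is available. For Furstenberg's discretization of Brownian motion \cite{Furstenberg}, our question reduces to an ergodicity statement in homogeneous dynamics, and Juschenko and Zheng \cite{JZ} construct infinitely supported measures without nonconstant bounded harmonic functions for several other group actions. We know of no earlier positive answer on $\Zp$ for a finitely supported measure.

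The proof has two parts. First, the entropy of $M_n$ cannot grow faster than the logarithm of the number of available lattice points, and under absolute continuity the direction alone uses up this allowance. Hence the ratios of the Green function along the steps of the chain asymptotically depend on the direction only. This adapts the equality case in the entropy theory of Kaimanovich and Vershik \cite{KV}. Second, we reduce a vector modulo its own first coordinate. Expansion of the congruence quotients of $SL(d-1,\Z)$ shows that the normalized Green function is nearly a function of the first coordinate. By symmetry it is also nearly a function of the second, so it is nearly constant.

\section{Statement of Results}

Write $\Gamma$ for the semigroup generated by $\supp\mu$. For $i\neq j$, let $\me_{ij}$ be the elementary matrix that adds the $j$th coordinate to the $i$th.

\begin{defin}
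A finitely supported probability measure $\mu$ on $SL(d,\Z)$ satisfies condition $(E)$ if one of the following holds.
\begin{enumerate}[(1)]
\item $\Gamma$ consists of nonnegative matrices and contains every $\me_{ij}$. We then put $V=[0,\infty)^d\setminus\{0\}$.
\item $\Gamma=SL(d,\Z)$. We then put $V=\R^d\setminus\{0\}$.
\end{enumerate}
\end{defin}

Under $(E)$, the semigroup $\Gamma$ is Zariski dense in $SL(d,\R)$, and the following facts are classical \cite{BQ}. There is a unique $\mu$-stationary probability measure on projective space. Let $\nu$ be its lift to $\Sd\cap V$, where $\Sd$ is the euclidean unit sphere; in case (2) we take the symmetric lift. It is stationary for the action $\ma\cdot x=\ma x/|\ma x|$. By uniqueness, it is either absolutely continuous or singular with respect to surface measure. For every $x\ne0$, almost surely,
\begin{equation}\label{eq:lln}
\frac1n\log|\mPi_nx|\longrightarrow\gamma:=\int\E\log|\mA_1y|\,\nu(\mathrm{d}y)>0.
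\end{equation}

\begin{thm}\label{thm:main}
Let $d\ge3$, let $\mu$ satisfy $(E)$, and assume that $\nu$ is absolutely continuous. Then every bounded harmonic function on $V\cap\Z^d$ depends only on the greatest common divisor of the coordinates.

If in addition $\mu$ charges the identity, then for all $u,v\in V\cap\Zp$ the total variation distance between the laws of $\mPi_nu$ and $\mPi_nv$ tends to zero.
\end{thm}

We deduce this from a renewal theorem for the Green function
$G(v,x)=\sum_{n\ge0}\Prob(\mPi_nv=x)$. For $\Phi$ locally integrable on $\R^d\setminus\{0\}$, put
\[
\widehat\Phi(x)=\zeta(d)\int_{x+[-1/2,1/2)^d}\Phi(y)\dd y,\qquad x\in\Zp,
\]
where $\zeta$ is Riemann's zeta function.

\begin{thm}\label{thm:renewal}
Let $d\ge3$ and let $\mu$ satisfy $(E)$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\nu$ is absolutely continuous.
\item There is a locally integrable $\Phi\ge0$ on $\R^d\setminus\{0\}$, positively homogeneous of degree $-d$, such that for all $v\in V\cap\Zp$,
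\[
\sum_{x\in\Zp,\ |x|\le N}\bigl|G(v,x)-\widehat\Phi(x)\bigr|=o(\log N).
\]
\item For all $v\in V\cap\Zp$ and every set $Z\subset\Z^d$ of natural density zero,
$\sum_{x\in Z,\,|x|\le N}G(v,x)=o(\log N)$.
\end{enumerate}
In (ii) one can take for $\Phi$ the Lebesgue density of the measure $\lambda$ given in polar coordinates by $\lambda=\gamma^{-1}\,\nu\otimes\mathrm{d}r/r$.
\end{thm}

The sum of $G(v,x)$ over $|x|\le N$ is asymptotic to $\gamma^{-1}\log N$, so (ii) has relative error $o(1)$. By (iii), any property of almost all integer vectors holds at almost all steps of the chain.

To give examples, let $H$ denote Shannon entropy and $h=\lim_n H(\mu^{*n})/n$ the entropy of the random walk. We write $\|\ma\|$ for the operator norm.

\begin{cor}\label{cor:examples}
The hypotheses of Theorem \ref{thm:main} hold in the following cases.
\begin{enumerate}[(a)]
\item $d\ge3$, $R\ge R_0(d)$, and $\mu$ is uniform on the matrices in $SL(d,\Z)$ with entries in $\{0,\dots,R\}$, or on those with entries in $\{-R,\dots,R\}$.
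\item $d=3$, $R$ is large enough, and $\mu$ is uniform on the symmetric set $\{\ma\in SL(3,\Z):\min(\|\ma\|,\|\ma^{-1}\|)\le R\}$.
\item $d=3$, $\mu$ satisfies $(E)$, and $h>3\gamma$.
\end{enumerate}
\end{cor}

In case (b), the chain is simple random walk on a Schreier graph of $SL(3,\Z)$. This graph is nonamenable by property (T), and yet it has no nonconstant bounded harmonic function. Other graphs with these two properties were constructed by Benjamini and Kozma \cite{BK}.

Absolute continuity forces $h\ge d\gamma$; see the remark after Lemma \ref{lem:ratios}. So for $d=3$, statements (i)--(iii) hold if $h>3\gamma$ and fail if $h<3\gamma$. We do not prove a converse of Theorem \ref{thm:main}: whether a singular $\nu$ always gives a nonconstant bounded harmonic function on $V\cap\Zp$ is left open for $d\ge3$. The restriction on the dimension is necessary.

\begin{prop}\label{prop:two}
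If $d=2$ and $\mu$ satisfies $(E)$, then there is a nonconstant bounded harmonic function on $V\cap\Zp$.
\end{prop}

Section \ref{sec:E} contains the entropy argument, and Section \ref{sec:main} the proof of both theorems. Section \ref{sec:ac} is auxiliary and verifies absolute continuity in the examples. The last section treats $d=2$.

\section{Implications of Condition $(E)$}\label{sec:E}

From now on $\mu$ satisfies $(E)$. Fix $v\in V\cap\Zp$, put $M_0=v$, let $p_n$ be the law of $M_n$, and write $g=\sum_np_n=G(v,\cdot)$. Matrices act on functions on $\Z^d$ or $\R^d$ by $(\ma f)(x)=f(\ma^{-1}x)$, and $\mu*f=\sum_\ma\mu(\ma)\,\ma f$. Thus $g=\mu*g$ away from $v$.

We use Kesten's renewal theorem in the following form. In case (2), the limit is symmetric because $\Gamma$ preserves no proper convex cone.

\begin{prop}[{\cite[Theorem B and Section 4.5]{GLP}}]\label{prop:kesten}
As $N\to\infty$, the measures $\sum_xg(x)\delta_{x/N}$ converge vaguely on $\R^d\setminus\{0\}$ to $\lambda$.
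\end{prop}

Let $D=\{y:1\le|y|<e\}$. Then $g(e^tD)\to1/\gamma$, and so $\sum_k\Prob(|M_k|<e^T)=T/\gamma+o(T)$. Combined with \eqref{eq:lln}, this gives, for $n=\lceil T/\gamma\rceil$,
\begin{equation}\label{eq:time}
\sum_{k<n}\Prob(|M_k|\ge e^T)+\sum_{k\ge n}\Prob(|M_k|<e^T)=o(T).
\end{equation}

For a nonnegative vector $u=(u_\ma)_{\ma\in\supp\mu}$, put
\[
\bar u=\sum_\ma\mu(\ma)u_\ma,\qquad
\Psi(u)=\sum_\ma\mu(\ma)\,u_\ma\log\frac{u_\ma}{\bar u}.
\]
The function $\Psi$ is continuous, convex and homogeneous of degree one, hence subadditive. It satisfies $0\le\Psi(u)\le C\bar u$, and it is strictly convex on the compact simplex $\Delta=\{u:\bar u=1\}$. The entropy produced in the $t$th shell is the bounded sequence
\[
\iota(t)=\sum_{x\in e^tD}\Psi\bigl((\ma g(x))_\ma\bigr),\qquad t\in\Z.
\]

\begin{lem}\label{lem:entropy}
$\limsup_{T\to\infty}T^{-1}\sum_{0\le t<T}\iota(t)\le d$.
\end{lem}

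\begin{proof}
Each $\ma$ permutes $\Z^d$, so $\sum_x\Psi((\ma p_k(x))_\ma)=H(p_{k+1})-H(p_k)$. Apply subadditivity to $g=\sum_kp_k$. Use this identity for $k<n=\lceil T/\gamma\rceil$, and the bound $\Psi(u)\le C\bar u$ for $k\ge n$. By \eqref{eq:time},
\[
\sum_{0\le t<T}\iota(t)\le H(p_n)+C\sum_{k>n}\Prob(|M_k|<e^T)=H(p_n)+o(T).
\]
Comparing $p_n$ with the summable weights $|x|^{-d-\eps}$ gives
$H(p_n)\le(d+\eps)\,\E\log|M_n|+C_\eps=(d+\eps)T+o(T)$ for every $\eps>0$.
\end{proof}

Now assume that $\nu$ is absolutely continuous. Write $\lambda=\Phi(y)\dd y$ with $\Phi$ positively homogeneous of degree $-d$, and let $\Omega$ be the cone $\{\Phi>0\}$. Since $\lambda$ is stationary and the matrices have determinant one, $\Phi=\mu*\Phi$. Hence
\begin{equation}\label{eq:forward}
\ma\Omega\subset\Omega\quad\text{up to a null set, for all }\ma\in\Gamma.
\end{equation}

\begin{lem}\label{lem:ratios}
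If $\nu$ is absolutely continuous, there is a set $\mathcal T\subset\N$ of density one with the following property. For all $\ma\in\supp\mu$ and $\varphi,\psi\in\mathcal C_c(\R^d\setminus\{0\})$,
\begin{equation}\label{eq:ratios}
\sum_x\bigl|\varphi(x/N)\,\ma g(x)-\psi(x/N)\,g(x)\bigr|
\longrightarrow\int|\varphi\cdot\ma\Phi-\psi\,\Phi|\dd y
\end{equation}
as $N=e^t\to\infty$ with $t\in\mathcal T$.
\end{lem}

\begin{proof}
On $\Omega$ define $r_\ma=\ma\Phi/\Phi$. Then $r=(r_\ma)_\ma$ takes values in $\Delta$ almost everywhere and is homogeneous of degree zero. On the sphere, $r_\ma=\mathrm{d}(\ma\nu)/\mathrm{d}\nu$. Let $X$ have law $\nu$ and be independent of $\mA_1$. The Furstenberg entropy of $\nu$ is
\[
\kappa:=\int\Psi(r)\dd\nu=\E\log r_{\mA_1}(\mA_1X)
=\E\Bigl[d\log|\mA_1X|+\log\frac{\Phi(X)}{\Phi(\mA_1\cdot X)}\Bigr].
\]
The variable $\log r_{\mA_1}(\mA_1X)$ is integrable, because each $r_\ma\log r_\ma$ is bounded. So the last logarithm is an integrable difference of two identically distributed variables. By truncation, its mean is zero. Therefore
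\begin{equation}\label{eq:kappa}
\kappa=d\gamma,\qquad\int_D\Psi(r)\dd\lambda=d.
\end{equation}

For large $t$, let $\theta_t$ be the measure on $\overline D\times\Delta$ that puts mass $g(x)$ at the point
\[
\bigl(e^{-t}x,\ (\ma g(x)/g(x))_\ma\bigr),\qquad x\in e^tD,\ g(x)>0.
\]
Then $\iota(t)=\int\Psi(u)\,\theta_t(\mathrm{d}y,\mathrm{d}u)$. Let $\theta$ be a weak limit point of $(\theta_t)$. By Proposition \ref{prop:kesten}, applied to $g$ and to its translates $\ma g$, the first marginal of $\theta$ is $\lambda|_D$, and the conditional mean of $u$ given $y$ is $r(y)$. Jensen's inequality and \eqref{eq:kappa} give $\int\Psi\dd\theta\ge d$. By strict convexity, equality holds only if $\theta$ is the image $\theta^*$ of $\lambda|_D$ under $y\mapsto(y,r(y))$.

In particular $\liminf_t\iota(t)\ge d$. By Lemma \ref{lem:entropy}, the Ces\`aro means of $|\iota(t)-d|$ tend to zero, and so do those of $\sum_{j\in\Z}2^{-|j|}|\iota(t+j)-d|$. Hence there is a set $\mathcal T$ of density one along which $\iota(t+j)\to d$ for every fixed $j$. Along $\mathcal T$ we therefore have $\theta_{t+j}\to\theta^*$. Integrate the continuous function $|\varphi(e^jy)u_\ma-\psi(e^jy)|$ against $\theta_{t+j}$, and sum over the finitely many relevant $j$. As $\lambda$ and $r$ are invariant under dilations, this gives \eqref{eq:ratios}.
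\end{proof}

Furstenberg entropy never exceeds $h$ \cite{KV}. So \eqref{eq:kappa} also shows that absolute continuity implies $h\ge d\gamma$.

\section{Proof of the Main Theorems}\label{sec:main}

In the two lemmas of this section, $\nu$ is absolutely continuous and $N$ runs through $\{e^t:t\in\mathcal T\}$. Let $\mathcal B$ be the Banach space of bounded sequences $f=(f_N)$ in $\ell^1(\Zp)$, modulo null sequences, with norm $\|f\|=\limsup_N\|f_N\|_1$. We compare two ways of discretizing an integrable function. The first uses the Green function.

\begin{lem}\label{lem:J}
There is a linear isometry $J:L^1(\Omega)\to\mathcal B$ such that
\[
J(\varphi\Phi)_N(x)=\varphi(x/N)\,g(x),\qquad\varphi\in\mathcal C_c(\R^d\setminus\{0\}).
\]
For all $F\in L^1(\Omega)$ it satisfies:
\begin{enumerate}[(a)]
\item $J(\ma F)=\ma JF$ for $\ma\in\Gamma$;
\item $J(\one_SF)=(\one_{NS}\,(JF)_N)_N$ if $S$ is a Borel set whose boundary is Lebesgue null;
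\item $\sum_x(JF)_N(x)\to\int F\dd y$.
\end{enumerate}
\end{lem}

\begin{proof}
The functions $\varphi\Phi$ are dense in $L^1(\Omega)$. By Proposition \ref{prop:kesten}, $J$ is well defined and isometric on them, and satisfies (c). It therefore extends to $L^1(\Omega)$, and it suffices to check (a) and (b) for $F=\varphi\Phi$.

Let $\ma\in\supp\mu$. Then $\ma F\in L^1(\Omega)$ by \eqref{eq:forward}. Formula \eqref{eq:ratios}, with $\ma\varphi$ in place of $\varphi$, says that
\[
\|\ma JF-J(\psi\Phi)\|=\|\ma F-\psi\Phi\|_1.
\]
Letting $\psi\Phi\to\ma F$ gives (a) for $\ma\in\supp\mu$, and hence for $\ma\in\Gamma$. For (b), Proposition \ref{prop:kesten} shows that the distance from $(\one_{NS}(JF)_N)_N$ to $J(\psi\Phi)$ is $\|\one_SF-\psi\Phi\|_1$. Now let $\psi\Phi\to\one_SF$.
\end{proof}

The second discretization uses counting measure:
\[
(J_0F)_N(x)=\zeta(d)\int_{N^{-1}(x+[-1/2,1/2)^d)}F(y)\dd y,\qquad x\in\Zp.
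\]
This defines an operator $J_0:L^1(\R^d)\to\mathcal B$ of norm at most $\zeta(d)<2$.

The comparison rests on the following result. For $q\ne0$, let $U_q$ be the set of vectors in $(\Z/q\Z)^{d-1}$ whose coordinates generate $\Z/q\Z$. The group $SL(d-1,\Z)$, generated by the $\me_{jk}$ with $j,k\ge2$, acts transitively on $U_q$ through a congruence quotient.

\begin{prop}\label{prop:expander}
Let $d\ge3$. There is $C=C(d)$ such that for all $q\neq0$ and all $f:U_q\to\R$, with mean value $\bar f$,
\[
\|f-\bar f\|_1\le C\sum_{j,k\ge2,\ j\ne k}\|\me_{jk}f-f\|_1.
\]
\end{prop}

Indeed, the Schreier graphs on $U_q$ form an expander family. This follows from Selberg's theorem for $d=3$ and from property (T) for $d\ge4$; see \cite[Chapters 3 and 4]{Lubotzky}. The inequality is obtained by integrating the isoperimetric inequality over the level sets of $f$.

\begin{lem}\label{lem:equal}
If $d\ge3$, then $J=J_0$ on $L^1(\Omega)$.
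\end{lem}

\begin{proof}
Call a cube $Q=\prod_i[c_i,c_i+\ell)$ \emph{small} if $|y_1|,|y_2|\ge\ell$ for all $y\in Q$. Fix a small cube with $\vol(Q\cap\Omega)>0$, and put
\[
\delta=\vol(Q\setminus\Omega),\qquad f=J\one_{Q\cap\Omega}.
\]

\emph{Step 1: reduction modulo the first coordinate.}
Write $y=(y_1,y')$ and $\Sigma=[c_1,c_1+\ell)\times\R^{d-1}$. For $m\in\Z^{d-1}$ let $\mm_m(y_1,y')=(y_1,y'+y_1m)$. If $m\ge0$ coordinatewise, then $\mm_m$ is a product of matrices $\me_{j1}$, so it commutes with $J$. The group of all $\mm_m$ acts on $\Sigma$ with fundamental domain
\[
B=\{y\in\Sigma:\ c_j\le y_j<c_j+|y_1|\ \text{ for }j\ge2\}\supset Q.
\]
The quotient is the union of the tori $\R^{d-1}/y_1\Z^{d-1}$. For $F\in L^1(\Sigma)$, let $\pi F=\sum_m\mm_mF$, viewed as a function on the quotient. The same formula, applied after restriction to $N\Sigma$, maps a function on $\Zp$ to a function on the union of the sets $\{q\}\times U_q$ with $q/N\in[c_1,c_1+\ell)$. We denote this map by $\pi$ too, and apply it termwise to sequences. Both maps are contractions, satisfy $\pi\mm_m=\pi$, and commute with $\me_{jk}$ for $j,k\ge2$.

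We claim that
\begin{equation}\label{eq:fold}
\|\pi JF\|\le\|\pi F\|_1\qquad\text{for all }F\in L^1(\Omega\cap\Sigma).
\end{equation}
By density we may assume that only finitely many of the functions $F_m=\one_{\mm_mB}F$ are nonzero. Choose $m^*\ge m$ for all these $m$, and put $F^*=\sum_m\mm_{m^*-m}F_m$. Then $F^*\in L^1(\Omega)$ by \eqref{eq:forward}, and $\pi JF^*=\pi JF$ by Lemma \ref{lem:J}(a). Since $F^*$ is supported in the single fundamental domain $\mm_{m^*}B$, we have $\|F^*\|_1=\|\pi F^*\|_1=\|\pi F\|_1$. This proves \eqref{eq:fold}.

\emph{Step 2: $f$ is close to a function of $x_1$.}
As $\Omega$ is a cone, the image of $\{y'/y_1:(y_1,y')\in\Omega\}$ in $\R^{d-1}/\Z^{d-1}$ is the same for all $y_1\in[c_1,c_1+\ell)$, and it has positive measure. By \eqref{eq:forward}, the measure preserving automorphisms $\me_{jk}$, $j,k\ge2$, map it into itself up to null sets. It is thus essentially invariant under $SL(d-1,\Z)$. This group acts ergodically because $d-1\ge2$, so the image has full measure.

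Consequently there is a measurable fundamental domain $S$, up to null sets, with
\[
Q\cap\Omega\subset S\subset\Sigma\cap\Omega.
\]
To obtain it, enumerate $\Z^{d-1}$ starting from $0$, and move each $y\in B$ by the first $\mm_m$ that takes it into $\Omega$.

We have $\pi\one_S=1$, and hence $\pi(\me_{jk}\one_S-\one_S)=0$ for $j,k\ge2$. By \eqref{eq:fold} and Lemma \ref{lem:J}(a),
\[
\|\me_{jk}\,\pi J\one_S-\pi J\one_S\|=0.
\]
Apply Proposition \ref{prop:expander} and sum over $q$. Up to a null sequence, $(\pi J\one_S)_N$ is then equal to a constant $w_N(q)$ on each set $\{q\}\times U_q$.

Let $\widetilde Q=\bigcup_m\mm_mQ$. Multiplying by $\one_{N\widetilde Q}$ and using Lemma \ref{lem:J}(b), we get
\[
\pi J\one_{S\cap\widetilde Q}=\pi\bigl(w_N(x_1)\one_{NQ}(x)\bigr)_N.
\]
The set $S\cap\widetilde Q$ has the same volume as $Q$, so it is the union of $Q\cap\Omega$ and a set of volume $\delta$. Moreover, $f$ has a representative supported in $NQ$, and $\pi$ is isometric on such functions. Hence
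\begin{equation}\label{eq:first}
\bigl\|f-\bigl(w_N(x_1)\one_{NQ}(x)\bigr)_N\bigr\|\le\delta.
\end{equation}

\emph{Step 3: $f$ is close to a constant.}
Exchanging the first two coordinates gives \eqref{eq:first} with some functions $w_N'(x_2)$. Therefore
\[
\sum_{x\in NQ\cap\Zp}|w_N(x_1)-w'_N(x_2)|\le2\delta+o(1).
\]
Write $NQ\cap\Z^d=I\times I'$ with $I\subset\Z$, and let $I''$ be the set of primitive vectors of $\Z^{d-1}$ in $I'$. Then $I\times I''\subset\Zp$. Since $1/\zeta(d-1)>1/2$, we have $\#I''\ge\#I'/2$ for large $N$. So there is $x'=(x_2,\dots,x_d)\in I''$ such that $b_N=w_N'(x_2)$ satisfies
\[
\#I'\cdot\sum_{x_1\in I}|w_N(x_1)-b_N|\le4\delta+o(1).
\]
With \eqref{eq:first}, this gives $\|f-(b_N\one_{NQ})_N\|\le5\delta$.

By Lemma \ref{lem:J}(c), the sum of $b_N\one_{NQ}$ over $\Zp$ is within $6\delta+o(1)$ of $\vol Q$. The element $J_0\one_Q$ is represented by $\zeta(d)N^{-d}\one_{NQ}$, whose sum over $\Zp$ tends to $\vol Q$. These two sequences are multiples of the same indicator functions, so their distance is at most $6\delta$. Finally $\|J_0\one_{Q\setminus\Omega}\|\le2\delta$. Altogether,
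\begin{equation}\label{eq:cube}
\|(J-J_0)\one_{Q\cap\Omega}\|\le13\vol(Q\setminus\Omega).
\end{equation}
This holds trivially for small cubes with $\vol(Q\cap\Omega)=0$ as well.

\emph{Step 4: conclusion.}
Let $A\subset\Omega$ have finite volume, and let $\eps>0$. Choose a finite disjoint union $W$ of small cubes with $\vol(A\triangle W)<\eps$. Then $\vol(W\setminus\Omega)<\eps$. Summing \eqref{eq:cube} and using $\|J-J_0\|\le3$, we get $\|(J-J_0)\one_A\|\le16\eps$. So $J$ and $J_0$ agree on indicator functions, and hence on $L^1(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:renewal}]
Assume (i), and apply Lemma \ref{lem:equal} to $\one_D\Phi$. By Lemma \ref{lem:J}(b), $J(\one_D\Phi)=(\one_{ND}\,g)_N$. By homogeneity, $J_0(\one_D\Phi)=(\one_{ND}\,\widehat\Phi)_N$; the unit cubes that meet the boundary of $ND$ contribute $o(1)$, as $\Phi$ is locally integrable. So the bounded sequence
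\[
\sum_{x\in e^tD\cap\Zp}|g(x)-\widehat\Phi(x)|
\]
tends to zero along a set of $t$ of density one. This gives (ii).

Assume (ii), and let $Z$ have density zero. The sum of $\widehat\Phi$ over $Z\cap\Zp\cap e^tD$ is $\zeta(d)$ times the integral of $\Phi$ over a set of volume $o(1)$ inside a fixed compact subset of $\R^d\setminus\{0\}$. It tends to zero, and (iii) follows.

If (i) fails, there is a compact null set $K\subset\Sd$ with $\nu(K)>1/2$. Let $Z_{j,t}$ be the set of $x\in e^tD\cap\Z^d$ whose direction is at distance less than $1/j$ from $K$. By Proposition \ref{prop:kesten}, there are $t_1<t_2<\dots$ such that $g(Z_{j,t})\ge1/(2\gamma)$ for $t\ge t_j$. The union of the sets $Z_{j,t}$ over $j\in\N$ and $t_j\le t<t_{j+1}$ has density zero and violates (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bar p_n^{\,v}$ be the average of the laws of $\mPi_kv$ over $0\le k<n$. By \eqref{eq:time} with $T=\gamma n$ and by Theorem \ref{thm:renewal}(ii),
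\[
\sum_{x\in\Zp}\Bigl|\bar p_n^{\,v}(x)-\frac1n\,\widehat\Phi(x)\one_{\{|x|<e^{\gamma n}\}}\Bigr|\longrightarrow0.
\]
The subtracted term does not depend on $v$. Thus $\|\bar p_n^{\,u}-\bar p_n^{\,v}\|_1\to0$ for all $u,v\in V\cap\Zp$. A bounded harmonic function satisfies $L(v)=\sum_x\bar p_n^{\,v}(x)L(x)$, so $L(u)=L(v)$. For vectors with greatest common divisor $m$, apply this to $x\mapsto L(mx)$.

If $\mu$ charges the identity, then $\|\mu^{*(k+1)}-\mu^{*k}\|_1\to0$. Hence, for every $n$,
\[
\limsup_{k\to\infty}\|\mu^{*k}*(\delta_u-\delta_v)\|_1
=\limsup_{k\to\infty}\|\mu^{*k}*(\bar p_n^{\,u}-\bar p_n^{\,v})\|_1
\le\|\bar p_n^{\,u}-\bar p_n^{\,v}\|_1.
\]
Now let $n\to\infty$.
\end{proof}

\section{Absolute Continuity in the Examples}\label{sec:ac}

For dense subgroups of $SL(2,\R)$, finitely supported measures with absolutely continuous $\nu$ go back to \cite{BPS,Bourgain}, and an entropy threshold is announced in \cite{PS}. Our groups are discrete, and we argue on the cotangent bundle instead. Pseudodifferential operators have been used in random dynamics by DeWitt and Dolgopyat \cite{DD}; see also \cite{BZ} for absolute continuity near the volume preserving case.

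In this section we regard $\nu$ as a measure on projective space $\mathrm P^{d-1}$, and $\kappa$ is its Furstenberg entropy. Let $Y$ be the space of pairs $(x,\xi)$ of orthogonal lines in $\R^d$, with the action $\ma(x,\xi)=(\ma x,\ma^{-\top}\xi)$. This is the projectivized cotangent bundle of $\mathrm P^{d-1}$. Lines are represented by unit vectors. For two probability measures, write $\varrho(\eta,\eta')=\int\sqrt{\mathrm{d}\eta\dd\eta'}\le1$ for their Hellinger affinity.

We use microlocal defect measures \cite[Theorem 1]{Gerard}. If a sequence $(\phi_n)$ of half-densities on a compact manifold tends to zero weakly in $L^2$, then along a subsequence there is a measure $\eta$ on the cosphere bundle such that $\langle B\phi_n,\phi_n\rangle\to\int\sigma_B\dd\eta$ for all classical pseudodifferential operators $B$ of order zero, with principal symbol $\sigma_B$. This construction commutes with diffeomorphisms. For a pair of sequences $\phi_n,\phi_n'$ the limit is a positive semidefinite matrix of measures. Hence, for continuous $\psi\ge0$ on the manifold,
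\begin{equation}\label{eq:defect}
\limsup_n\Bigl|\int\psi\,\phi_n\phi_n'\Bigr|\le\int\psi\sqrt{\mathrm{d}\eta\dd\eta'}.
\end{equation}
Projecting $\eta$ and $\eta'$ to the projectivized bundle can only increase the right side.

\begin{lem}\label{lem:defect}
If $\nu$ is singular, there is a probability measure $\eta=\int\eta_x\,\nu(\mathrm{d}x)$ on $Y$, projecting to $\nu$, such that
\begin{equation}\label{eq:aff1}
\sum_\ma\mu(\ma)\,\varrho(\ma\eta,\eta)\ge e^{-d\gamma/2}.
\end{equation}
Moreover, if $X$ has law $\nu$ and is independent of $(\mA_n)$, then for all $m\in\N$,
\begin{equation}\label{eq:aff2}
\E\log\varrho(\mPi_m\eta_X,\eta_{\mPi_m\cdot X})\ge-\frac m2(d\gamma-\kappa).
\end{equation}
\end{lem}

\begin{proof}
For a probability density $f$ with respect to the uniform law on $\mathrm P^{d-1}$, let $\ma f$ now denote the density of its image. The functional
\[
I_m(f)=\sum_\ma\mu^{*m}(\ma)\int\ma f\,\log\frac{\ma f}{\mu^{*m}*f}
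\]
is convex. Let $U$ be uniform on $\mathrm P^{d-1}$, let $f_k$ be the density of $\mPi_k\cdot U$, and put $s_k=d\,\E\log|\mPi_kU|-\int f_k\log f_k$. The Jacobian of $\ma$ at $x$ is $|\ma x|^{-d}$, so $I_m(f_k)=s_{k+m}-s_k$. Also $s_k\le d\gamma k+o(k)$. Thus $\bar f_n=n^{-1}\sum_{k<n}f_k$ satisfies
\[
\limsup_nI_m(\bar f_n)\le md\gamma,\qquad\|\mu^{*m}*\bar f_n-\bar f_n\|_1\le 2m/n,
\]
and $\bar f_n\to\nu$ weakly.

As $\nu$ is singular, there are compact $\nu$-null sets of almost full volume. Hence $\bar f_n\to0$ in measure, and $\bar f_n^{1/2}\to0$ weakly in $L^2$. Pass to a subsequence that has a defect measure, and let $\eta$ be the image of this measure on $Y$. It projects to $\nu$, and the sequence $(\ma\bar f_n)^{1/2}$ corresponds to $\ma\eta$.

Let $\psi_\ma$ be positive continuous functions on $\mathrm P^{d-1}$. Jensen's inequality gives
\begin{multline*}
\log\sum_\ma\mu^{*m}(\ma)\int\psi_\ma\sqrt{\ma\bar f_n\cdot(\mu^{*m}*\bar f_n)}\\
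\ge\sum_\ma\mu^{*m}(\ma)\int\ma\bar f_n\log\psi_\ma-\tfrac12I_m(\bar f_n).
\end{multline*}
Letting $n\to\infty$ and using \eqref{eq:defect}, we obtain
\begin{equation}\label{eq:DV}
\log\sum_\ma\mu^{*m}(\ma)\int\psi_\ma\sqrt{\mathrm{d}(\ma\eta)\dd\eta}
\ge\E\log\psi_{\mPi_m}(\mPi_m\cdot X)-\frac{md\gamma}2.
\end{equation}
The case $m=1$, $\psi_\ma=1$ is \eqref{eq:aff1}.

By bounded convergence, \eqref{eq:DV} extends to measurable $\psi_\ma$ bounded away from $0$ and $\infty$. Abbreviate $\psi=\psi_{\mPi_m}(\mPi_m\cdot X)$. The left side of \eqref{eq:DV} is $\log\E[\psi W]$, where
\[
W=c^{-1/2}\,\varrho(\mPi_m\eta_X,\eta_{\mPi_m\cdot X}),\qquad
c=\frac{\mathrm{d}(\mPi_m\nu)}{\mathrm{d}\nu}(\mPi_m\cdot X).
\]
Choose $\psi=\eps+1/\max(W,\eps)$. Since $\E W\le1$, we have $\E[\psi W]\le1+\eps$. Letting $\eps\downarrow0$ gives $\E\log W\ge-md\gamma/2$. As $\E\log c=m\kappa$, this is \eqref{eq:aff2}.
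\end{proof}

\begin{lem}\label{lem:count}
Let $d\ge3$ and $0<s<1$. There is $C=C(d,s)$ such that for every probability measure $\eta$ on $Y$ and all $R\ge1$,
\[
\sum_{\ma\in SL(d,\Z),\ \|\ma\|\le R}\varrho(\ma\eta,\eta)\le C\,R^{d(d-1)-sd}.
\]
\end{lem}

\begin{proof}
For $y=(x,\xi)$ put $w(\ma,y)=(|\ma x|\,|\ma^{-\top}\xi|)^{-s}$. This is a multiplicative cocycle, so the Cauchy-Schwarz inequality gives
\[
\varrho(\ma\eta,\eta)\le\Bigl(\int w(\ma,y)\,\eta(\mathrm{d}y)\Bigr)^{1/2}\Bigl(\int w(\ma^{-1},y)\,\eta(\mathrm{d}y)\Bigr)^{1/2}.
\]
Since $w(\ma^{-1},(x,\xi))=w(\ma^\top,(\xi,x))$, it suffices to bound $\sum_{\|\ma\|\le R}w(\ma,y)$ uniformly in $y$. For a small neighbourhood $O$ of the identity in $SL(d,\R)$, the sets $O\ma$ are disjoint, and $w(\cdot,y)$ varies by a bounded factor on each of them. So the sum is at most a constant times the Haar integral of $w(\cdot,y)$ over the matrices of norm at most $2R$.

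Write such a matrix as $k\operatorname{diag}(e^{t_1},\dots,e^{t_d})\,l$, with $k,l\in SO(d)$ and $t_1\ge\dots\ge t_d$. Then
\[
w\le e^{-s(t_1-t_d)}\,|(lx)_1(l\xi)_d|^{-s}.
\]
For uniform $l$, the product $(lx)_1(l\xi)_d$ has the law of $(1-z^2)\vartheta\vartheta'$. Here the three variables are independent, $z$ is a coordinate of a uniform unit vector in $\R^d$, and $\vartheta,\vartheta'$ are coordinates of uniform unit vectors in $\R^{d-1}$. The density of $z$ is proportional to $(1-z^2)^{(d-3)/2}$. As $d\ge3$ and $s<1$, the integral over $l$ is finite.

The Haar density in the variables $t_i$ is at most $C\exp\sum_{i<j}(t_i-t_j)$. Substituting $t_d=-\sum_{i<d}t_i$, it remains to integrate $\exp\sum_{i<d}b_it_i$ over $t_1,\dots,t_{d-1}\le\log2R$, where $b_1=2(d-1)-2s$ and $b_i=2(d-i)-s$ for $1<i<d$. All $b_i$ are positive, and their sum is $d(d-1)-sd$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}(a) and (b)]
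Condition $(E)$ is clear. We first show that for large $R$, at least $cR^{d(d-1)}$ matrices in $SL(d,\Z)$ have entries in $\{0,\dots,R\}$. Choose rows $a_1,\dots,a_{d-1}$ with integer entries in $[1,R/(2d)]$. The proportion of choices that extend to a basis of $\Z^d$ tends to $\prod_{j=2}^d\zeta(j)^{-1}$ \cite{EW}. A last row giving determinant one has the form $z+\sum_i\tau_ia_i$, where $z$ is orthogonal to all $a_i$ and $|z|\le1$. Adding integer multiples of the $a_i$, we can arrange $1\le\tau_i<2$. Then its entries lie in $[0,R]$.

Suppose that $\nu$ is singular. In both cases, \eqref{eq:aff1}, Lemma \ref{lem:count} with $s=7/8$, and the identity $\varrho(\ma^{-1}\eta,\eta)=\varrho(\ma\eta,\eta)$ give
\[
e^{-d\gamma/2}\le C\,R^{-7d/8},\qquad\text{that is,}\qquad\gamma\ge\tfrac74\log R-C'.
\]
In case (a), $\gamma\le\log(dR)$. In case (b), $\|\ma\|\,\|\ma^{-1}\|\le R^3$ on $\supp\mu$, so $\gamma\le\E\log\|\mA_1\|\le\frac32\log R$ by symmetry. Either bound is a contradiction for large $R$.
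\end{proof}

For case (c), let $d=3$. Let $\gamma=\gamma_1>\gamma_2>\gamma_3$ be the Lyapunov exponents, and put $\chi=\gamma_2-\gamma_3$. Now $Y$ is the full flag manifold, and its fibre over $x$ is the projective line of $\R^3/x$. Let $\tilde\nu=\int\tilde\nu_x\,\nu(\mathrm{d}x)$ be the stationary measure on $Y$, and let $\check\nu$ be the stationary measure of $\mA_1^{-1}$ on $\mathrm P^2$. We need two known facts, valid for finitely supported Zariski dense measures on discrete subgroups of $SL(3,\R)$.
\begin{enumerate}[(F1)]
\item The Furstenberg entropy of $\tilde\nu$ is $h$ \cite{Ledrappier}. Hence, if $h>\kappa$, then for $\nu$-a.e.\ $x$ the measure $\tilde\nu_x$ has exact dimension $\alpha=(h-\kappa)/\chi$ \cite{Lessa}.
\item For $\nu$-a.e.\ $x$, the projection of $\check\nu$ to the projective line of $\R^3/x$ is exact dimensional \cite{Rapaport}, of dimension $\min(1,h/\chi)$ \cite[Theorem 1.8]{LPX}.
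\end{enumerate}
Note that $\min(1,h/\chi)\ge\alpha$.

\begin{proof}[Proof of Corollary \ref{cor:examples}(c)]
Suppose that $h>3\gamma$ and $\nu$ is singular, and take $\eta$ from Lemma \ref{lem:defect}. By \eqref{eq:aff2}, $\kappa\le3\gamma<h$. Independently of $(\mA_n)$, let $X$ have law $\nu$, and let $\ell$ have conditional law $\tilde\nu_X$. The Oseledets line with exponent $\gamma_3$ has law $\check\nu$; let $\ell'$ be its image in $\R^3/X$.

Let $B_m:\R^3/X\to\R^3/\mPi_mX$ be induced by $\mPi_m$. Almost surely, $|B_m\ell'|\le e^{m\gamma_3+o(m)}$. By \eqref{eq:lln} and its analogue for the exterior square, $|B_m\ell|=e^{m\gamma_2+o(m)}$. Let $\dist$ be the sine of the angle between two lines. For every line $z$ in $\R^3/X$,
\[
\dist(z,\ell')\le\frac{|B_mz|\,|B_m\ell'|}{|\det B_m|},\qquad
\dist(B_mz,B_m\ell)\le\frac{|\det B_m|}{|B_mz|\,|B_m\ell|}.
\]
Fix a small $\eps>0$ and an integer $K\ge2$, and put $\delta=e^{-m(\chi-\eps)/K}$. With probability tending to one as $m\to\infty$,
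\begin{equation}\label{eq:product}
\dist(z,\ell')\,\dist(B_mz,B_m\ell)\le\delta^K\quad\text{for all }z.
\end{equation}

By Besicovitch's differentiation theorem, at a typical point of one finite measure, small balls have at most a bounded multiple of their mass under any other finite measure. Also, $(\mPi_m\cdot X,B_m\ell)$ has the same law as $(X,\ell)$. So (F1) and (F2) show that, with probability tending to one, the following holds for $0\le j<K$: the closed balls of radius $\delta^j$ around $\ell'$ and around $B_m\ell$ have mass at most $\delta^{j(\alpha-\eps)}$ under $\eta_X$ and $\eta_{\mPi_m\cdot X}$, respectively.

Partition the fibre over $X$ into the sets $Z_j=\{\delta^{j+1}<\dist(\cdot,\ell')\le\delta^j\}$ for $0\le j<K-1$, and $Z_{K-1}=\{\dist(\cdot,\ell')\le\delta^{K-1}\}$. By \eqref{eq:product}, $B_mZ_j$ lies within distance $\delta^{K-1-j}$ of $B_m\ell$. Thus, with probability tending to one,
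\[
\varrho(\mPi_m\eta_X,\eta_{\mPi_m\cdot X})\le\sum_{j<K}\sqrt{\eta_X(Z_j)\,\eta_{\mPi_m\cdot X}(B_mZ_j)}\le K\delta^{(K-1)(\alpha-\eps)/2}.
\]
Since $\varrho\le1$, letting $m\to\infty$, then $K\to\infty$ and $\eps\to0$, gives
\[
\limsup_m\frac1m\,\E\log\varrho(\mPi_m\eta_X,\eta_{\mPi_m\cdot X})\le-\frac{\alpha\chi}2=-\frac{h-\kappa}2.
\]
Comparison with \eqref{eq:aff2} yields $h\le3\gamma$, a contradiction.
\end{proof}

\section{Dimension Two}

For $d=2$ the group $SL(d-1,\Z)$ is trivial, and a coordinate on the circle is conserved along each trajectory.

\begin{proof}[Proof of Proposition \ref{prop:two}]
Let $E_n$ be the contracting Oseledets line of the sequence $(\mA_{n+k})_{k\ge1}$. Then $E_n=\mPi_nE_0$, and the law of $E_0$ has no atoms \cite{BQ}. For a primitive vector $v$, choose $v'\in\Z^2$ with $\det(v,v')=1$. A line $E$ not containing $v$ is spanned by $v'+\tau v$ for a unique $\tau\in\R$. The class $\tau(v,E)$ of $\tau$ in $\R/\Z$ does not depend on the choice of $v'$, and $\tau(\ma v,\ma E)=\tau(v,E)$ for $\ma\in SL(2,\Z)$.

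Fix $v_0\in V\cap\Zp$ and an arc $I$ with $\Prob(\tau(v_0,E_0)\in I)=1/2$. Define $L(v)=\Prob(\tau(v,E_0)\in I)$. Since $\tau(v,E_0)=\tau(\mPi_nv,E_n)$, we have
\[
L(\mPi_nv)=\Prob\bigl(\tau(v,E_0)\in I\mid\mA_1,\dots,\mA_n\bigr).
\]
So $L$ is harmonic, and $L(\mPi_nv_0)$ converges almost surely to $0$ or $1$. As $L(v_0)=1/2$, the function $L$ is not constant.
\end{proof}

\end{document}
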